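# The Harmonic Ceiling of Multi-Path Speculative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-path speculative sampling checks $K$ draft paths in each call to the target model. At a single context, this can yield nearly $K$ times as many tokens as single-path block verification (BV). We prove that over a whole generation the gain is at most $H_K=1+\frac12+\dots+\frac1K$. The bound holds for every target model, draft model, block length and output length. It covers every valid verification algorithm for $K$ independent paths, including those that know all off-path probabilities. It is sharp, and an on-path algorithm approaches it whenever the drafter is accurate and blocks are long. For dependent paths of length $L$, the exact ceiling is $1+L(1-K^{-1/L})\le 1+\ln K$. The proof splits each feasible point of the multi-path linear program into single-path rounds that start at later contexts. The same decomposition shows that any draft tree with $K$ leaves, under any verifier, can be simulated exactly by at most $1+\ln K$ single-path calls in expectation.

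## 1. Introduction

Autoregressive decoding spends one forward pass of a large *target model* on each token. Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) lets a cheap *draft model* propose $L$ tokens, which the target scores in one call. A *verification algorithm* keeps a prefix and adds one token, preserving the target distribution.

With one draft path, **block verification (BV)** maximizes the expected length of a round (Sun et al., 2025). Thomas et al. (2026a) showed that this stays true when the verifier knows the entire target distribution. They therefore turned to $K$ independent paths and described all valid verifiers by a linear program (LP). Since this LP is too large to solve, they proposed a greedy approximation.

This leaves open how much faster than BV an optimal multi-path decoder could be. The LP objective suggests a factor of $K$. Suppose that the target is deterministic, and that the drafter guesses its first token with probability $\varepsilon$ and all later tokens correctly. One round yields $1+L\varepsilon$ tokens on average with one path, and $1+L(1-(1-\varepsilon)^K)$ with $K$ paths. The ratio tends to $K$ as $\varepsilon\to0$ and $L\varepsilon\to\infty$.

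Running time, however, depends on the number of calls for the whole response, and each round determines where the next one starts. We find the largest possible gain under this measure. Our results are the following.

- **Harmonic Ceiling.** On every instance, BV uses at most $H_K$ times as many calls in expectation as any valid decoder with $K$ independent paths of the same length (Theorem 4.2). Two paths can gain at most 50%, and three at most 84%. We also find the exact ceiling for dependent paths.
- **Single-Path Prices.** The proof gives each context a nonnegative price, so that every BV round earns exactly one unit (Theorem 3.4). In particular, BV minimizes expected calls among valid single-path decoders at every block length.
- **Serialization of Draft Trees.** Any round on a tree with $K$ leaves can be reproduced in distribution by at most $1+\ln K$ single-path rounds on average (Theorem 5.1). Against lossless decoders with arbitrary memory and $K$ independent paths, plain BV is within a factor $1+H_K$ (Theorem 5.2).
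- **Attainment.** For accurate drafters and long blocks, the best speedup tends to $H_K$ and needs no off-path information (Theorem 6.1). If the draft probabilities are also bounded away from one, tree-based greedy verification has no asymptotic gain (Theorem 6.2).

## 2. Background

We call strings over the finite vocabulary $\mathcal V$ *nodes*. We write $a\preceq c$ if $a$ is a prefix of $c$, $c^-$ for the parent of $c$, and $cx$ for $c$ followed by the token $x$. The probabilities that the target and the drafter extend $a$ to $c$ are $p(c|a)$ and $q(c|a)$. Either may be zero.

Generation starts at the empty string $\emptyset$ and ends when it leaves a finite, prefix-closed set $\mathcal N$ of unfinished contexts. For example, $\mathcal N$ may consist of the strings of length less than $N$ with no end token. Surplus tokens from the last round are discarded.

### 2.1. Single-Path

**Valid rounds.** A round at context $a$ makes one target call. It is **prefix-matching** if it accepts a drafted node $B\succeq a$ and outputs $B$ followed by one token. It is **target-matching** if continuing its output with $p$ gives a sample from $p(\cdot|a)$. It is **valid** if both hold. These definitions apply to any number of paths.

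The *flow* of a round is $f(c)=\mathbb P(B\succeq c)$ for $c\succeq a$. Target-matching is equivalent to

$$\mathbb P(\text{output}=cx)=f(c)\,p(cx|c)-f(cx)\quad\text{for all }c\succeq a,\ x\in\mathcal V. \tag{1}$$

Indeed, let $P(c)$ be the probability that the continued output passes through $c$. Then $P(cx)=f(cx)+\mathbb P(\text{output}=cx)+(P(c)-f(c))\,p(cx|c)$, so (1) says that $P(cx)=P(c)\,p(cx|c)$. The ratios $f(c)/p(c|a)$ are the node budgets of Thomas et al. (2026a).

A **valid decoder** runs rounds that are valid conditionally on all earlier rounds. It may know $p$ and $q$ completely, and may change its verifier between rounds. We write $C$ for its expected number of calls, and $C_{\rm BV}$ for that of BV with block length $L$.

**Block verification.** We use two known facts (Sun et al., 2025; Thomas et al., 2026a, Appendices C and F). First, BV is valid and reads next-token distributions only along its draft. Second, its flow from $a$ is

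$$F_a(c)=\min_{a\preceq b\preceq c}q(b|a)\,p(c|b)=\frac{p(c|a)}{M_a(c)},\qquad M_a(c)=\max_{a\preceq b\preceq c}\frac{p(b|a)}{q(b|a)}, \tag{2}$$

for $|c|\le|a|+L$, and zero beyond. We use the second form where $p(c|a)>0$ or $q(c|a)>0$, with $1/\infty=0$. Let $D_a(c)=1/M_a(c)$ for $|c|\le|a|+L$, and $D_a(c)=0$ beyond. By (1), BV outputs $c$ with probability

$$p(c|a)\,\big(D_a(c^-)-D_a(c)\big). \tag{3}$$

### 2.2. Multi-Path

**The multi-path LP.** An *antichain* is a set of nodes in which none is a prefix of another. For $K$ independent paths from $a$, the flow satisfies

$$\sum_{c\in T}f(c)\le\varphi_K\Big(\sum_{c\in T}q(c|a)\Big),\qquad \varphi_K(u)=1-(1-u)^K, \tag{4}$$

for every antichain $T$ of extensions of $a$. Thomas et al. (2026a, Theorem 4.3) show that (4) and monotonicity of the node budgets characterize valid rounds.

**Verification algorithms.** SpecTr (Sun et al., 2023) and SpecInfer (Miao et al., 2024) descend the draft tree one token at a time. Traversal verification (Weng et al., 2025) works upward from the leaves. Greedy multi-path block verification (GBV; Thomas et al., 2026a) selects a path by a lexicographic ranking and then applies BV. SpecTr-GBV (Lin et al., 2026) modifies the target distribution between rounds.

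**Limits on speedup.** Yin et al. (2024) count rejections for token-wise verification, including a batch version. Kobus and Gündüz (2025), Pankratov and Alistarh (2025), and Pan (2026) obtain rates logarithmic in the draft budget, with constants given by entropies or divergences. These rates rely on a statistical model of the tokens or on a large-budget limit. Hu et al. (2026) bound one round on a fixed tree. Logarithmic growth in $K$ is therefore to be expected. To our knowledge, no earlier result gives a sharp comparison with BV that holds on every instance and at every $K$ and $L$.

## 3. Single-Path Prices

We first measure how many single-path rounds a flow contains. It is useful to allow flows whose total mass is not one.

**Definition 3.1.** A **flow from $a$** is a function $f\ge0$ on the nodes $c\succeq a$ such that $\sum_xf(cx)\le f(c)$, and $f(c)=0$ whenever $|c|>|a|+L$ or $q(c|a)=0$. It is **valid** if $f(cx)\le f(c)\,p(cx|c)$ for all $c,x$. Where $q(c|a)>0$, put

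$$R(c)=\frac{f(c)}{q(c|a)},\qquad \bar R(c)=\max_{a\preceq b\preceq c}R(b).$$

The **serial cost** of $f$ is $\|f\|=\mathbb E\,\bar R(X)$, where $X$ extends $a$ by $L$ tokens drawn from $q$.

By (1), valid rounds have valid flows. A single path forces $R\le1$, while several paths allow $R$ to grow. The next lemma pays for this growth by starting a new single-path round wherever $R$ sets a record.

**Lemma 3.2 (Record decomposition).** *Let $f$ be a flow from $a$, and set $\bar R(a^-)=0$. On nodes of positive draft probability, define*

$$s(b)=q(b|a)\big(\bar R(b)-\bar R(b^-)\big),\qquad f_b(c)=q(c|b)\,\frac{R(c)}{\bar R(c)}\quad\text{for }s(b)>0,\ c\succeq b,$$

*and set both to zero elsewhere. Then*

$$f=\sum_b s(b)f_b,\qquad \sum_b s(b)=\|f\|.$$

*If $f$ is valid, then $f_b\le F_b$ for every $b$.*

Next we price the nodes by the progress they represent for BV.

**Definition 3.3.** Let $V(a)$ be the expected number of calls that BV needs to finish from $a$, with $V=0$ outside $\mathcal N$. The **price** of a node is

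$$g(c)=V(c)-\sum_x p(cx|c)\,V(cx),$$

and the price of a flow is $\langle f,g\rangle=\sum_c f(c)g(c)$.

Multiplying (1) by $V(cx)$ and summing shows that every valid round at $a$ satisfies

$$V(a)-\mathbb E\,V(\text{output})=\langle f,g\rangle. \tag{5}$$

Hence $\langle F_a,g\rangle=1$ for $a\in\mathcal N$. The number of rounds is bounded, so (5) also telescopes over any valid decoder. If $f^{(t)}$ is the flow of round $t$ given the earlier rounds, then

$$C_{\rm BV}=\mathbb E\sum_t\langle f^{(t)},g\rangle. \tag{6}$$

**Theorem 3.4.** *All prices are nonnegative, and $\langle f,g\rangle\le\|f\|$ for every valid flow $f$.*

Lemma 3.2 and Theorem 3.4 are proved in Appendix A. A single-path round has $\|f\|=1$, so (6) gives the following.

**Corollary 3.5.** *BV minimizes the expected number of calls among valid single-path decoders with block length at most $L$.*

This does not follow from one-round optimality, because a longer round can end at a worse starting point. Theorem 2 of Sun et al. (2025) states that BV maximizes the expected number of tokens after any fixed number of calls. That is correct for one call, but Appendix F gives a counterexample for two. We do not use that statement.

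## 4. Multi-Path Harmonic Ceiling

It remains to bound the serial cost of a multi-path round. The antichain constraints do this, because the nodes where $R$ first exceeds a given level form an antichain. Define

$$G_{K,L}=1+L\big(1-K^{-1/L}\big)\le1+\ln K.$$

**Lemma 4.1.** *Let $f$ be a flow from $a$.*

*(a) Suppose (4) holds with a function $\varphi\ge0$ in place of $\varphi_K$, where $\varphi(u)/u$ is nonincreasing on $(0,1]$. Then*

$$\|f\|\le\int_0^1\frac{\varphi(u)}{u}\,du.$$

*For $\varphi=\varphi_K$, the integral equals $H_K$.*

*(b) If $f$ is the flow of a round and $f\le Kq(\cdot|a)$, then $\|f\|\le G_{K,L}$.*

These are versions, for flows, of classical bounds on the maximum of a martingale. Part (a) corresponds to the Hardy–Littlewood bound of Blackwell and Dubins (1963) and Dubins and Gilat (1978). Part (b) corresponds to the bound of Hill and Kertz (1983).

An **independently sampled tree** has a shape fixed before sampling, and each of its tokens is drawn independently from $q$ given its ancestors. Leaves are counted in the shape, before equal branches are merged. Examples are $K$ independent paths and the delayed trees of Thomas et al. (2026b). We can now state the main result.

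**Theorem 4.2 (Harmonic ceiling).** *Fix any $p$, $q$, $L$ and $\mathcal N$, and any valid decoder whose drafts have depth at most $L$.*

*(a) Suppose round $t$ uses an independently sampled tree with $K_t$ leaves, whose shape may depend on earlier rounds. Then*

$$C_{\rm BV}\le\mathbb E\sum_tH_{K_t}.$$

*In particular, with $K$ independent paths in each round,*

$$\boxed{\,C_{\rm BV}\le H_K\,C.\,}$$

*For each $K$, no smaller constant holds for all instances and block lengths.*

*(b) Suppose each round uses $K$ paths that each have law $q$ but may be arbitrarily dependent. Then $C_{\rm BV}\le G_{K,L}\,C$. For every $K$ and $L$, equality holds on some instance.*

The proofs are in Appendix B, except for the sharpness in (a), which follows from Theorem 6.1.

The theorem also limits walltime. If a round with $K$ independent paths takes time $c(K)$, then the expected total time is at least $C_{\rm BV}\min_K c(K)/H_K$, even when $K$ is chosen adaptively. So a fixed width $K$ can help only if $c(K)<H_K\,c(1)$. This can be checked from timing measurements alone. Table 1 lists the constants.

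| Paths $K$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Independent paths, any $L$ | 1.50 | 1.83 | 2.08 | 2.72 |
| Dependent paths, $L=8$ | 1.66 | 2.03 | 2.27 | 2.83 |
| Largest GBV gain reported on OPT | 1.16 | 1.22 | 1.32 | – |

*Table 1.* Ceilings on tokens per call relative to BV. The last row is computed from Table 1 of Thomas et al. (2026a).

## 5. Serialization of Draft Trees

Many systems build trees by other rules, such as the confidence-based expansion of EAGLE-2 (Li et al., 2024). Some verifiers also give up target-matching. The serial cost still has an exact meaning for these methods.

**Theorem 5.1 (Serialization).** *Consider any prefix-matching round at $a$, lossless or not, whose flow $f$ vanishes wherever $q(\cdot|a)$ does. There is a sequence of prefix-matching single-path rounds, drafted from $q$, whose combined output has exactly the same law. Its expected number of calls is $\|f\|$. Moreover:*

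*(a) For an independently sampled tree with $K$ leaves, $\|f\|\le H_K$.*

*(b) For an arbitrary random tree with at most $K$ leaves and depth at most $L$, let $q$ be the law of the path to a uniformly chosen leaf, padded to length $L$. Then $\|f\|\le G_{K,L}$.*

The proof in Appendix C is constructive. For a valid round, the construction uses only on-path target information whenever $f(cx)$ can be computed from the drafter and the target's next-token distributions at prefixes of $c$. This holds for GBV. It also holds for a deterministic tree verified by sampling from the target, where $f$ equals $p(\cdot|a)$ on the tree. Evaluating the $K$ branches one after another would cost $K$ calls, so the overhead of serialization falls from linear to logarithmic.

Our next result compares plain BV with decoders that are lossless only over the whole generation. They may keep memory, modify the target between rounds, or postpone committing tokens.

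Formally, in each call a **general $K$-path decoder** chooses $K$ starting nodes, possibly equal. Each must be $\emptyset$ or a child of a previously evaluated node. It draws independent length-$L$ paths from $q$ at these nodes, and evaluates the starts and all nodes on the paths. Its final output must have the target law, and every proper prefix of that output must have been evaluated.

**Theorem 5.2.** *Every general $K$-path decoder satisfies $C_{\rm BV}\le(1+H_K)\,C$.*

See Appendix D for the proof. The additional term cannot simply be dropped: Appendix F gives a single-path decoder with memory that beats BV.

## 6. Attaining the Ceiling

In this section $\mathcal N$ consists of all strings of length less than $N$. We describe an instance by numbers $\delta,A\ge0$ such that, at every context $a$,

$$p(ax|a)\le e^{\delta}q(ax|a)\ \text{ for all }x,\qquad \sum_{c\succeq a,\ |c|=|a|+L}\sqrt{p(c|a)\,q(c|a)}\le A. \tag{7}$$

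A small $\delta$ means that the drafter is accurate on each token. A small $A$ means that a block is long enough to tell the models apart. No independence between tokens is assumed.

To make Lemma 4.1(a) nearly tight, we use the node budgets $\varphi_K(1/M_a)$. Lin et al. (2026) use a related expression with the current likelihood ratio in place of its running maximum. The running maximum makes the budgets monotone, as target-matching requires. Algorithm 1 realizes them.

> **Algorithm 1: Harmonic Block Verification (HBV)**
>
> **Input:** context $a$, $K$ independent draft paths, and the on-path distributions of $p$ and $q$.
>
> 1. Run BV independently on each path, obtaining outputs $O_1,\dots,O_K$.
> 2. Draw each $U_k$ uniformly from the interval $\big(D_a(O_k),\,D_a(O_k^-)\big)$.
> 3. Return the $O_k$ with the smallest $U_k$.

**Theorem 6.1.** *HBV is valid, uses only on-path distributions, and satisfies $C_{\rm HBV}\le C_{\rm BV}$ on every instance. Under (7), if $\kappa=1+e^{-\delta}(H_K-1)-3KA$ is positive, then*

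$$\frac{C_{\rm BV}}{H_K}\le C_{\rm HBV}\le\frac{C_{\rm BV}}{\kappa}+L.$$

Since $C_{\rm BV}\ge N/(L+1)$, the speedup tends to $H_K$ when $N\to\infty$ and then $\delta,A\to0$. In this limit, a verifier that knows the whole target has no advantage over one that sees only the draft tree.

The same prices bound the gain of **tree-based greedy** verifiers, such as GBV. These order the children of each node, select the drafted path that is highest in the resulting lexicographic order, and verify that path.

**Theorem 6.2.** *Assume (7), and suppose all next-token draft probabilities are at most $\rho$. For every integer $0\le m\le L$, every valid tree-based greedy decoder with $K$ independent paths satisfies*

$$C_{\rm BV}\le1+\big(1+m(\delta+A)+K^2\rho^m\big)\,C.$$

Both theorems are proved in Appendix E.

For a concrete instance, let $q$ produce fair bits and let $p$ produce independent bits with mean $\frac12+\varepsilon$. Then (7) holds with $\delta=2\varepsilon$ and $A=e^{-\varepsilon^2L/2}$, and $\rho=\frac12$. Take $L=\lceil\varepsilon^{-3}\rceil$ and $m=\lceil\varepsilon^{-1/2}\rceil$, and let $N\to\infty$ and then $\varepsilon\to0$. The speedup of HBV tends to $H_K$, which proves the sharpness in Theorem 4.2(a). The speedup of every tree-based greedy verifier is at most $1+o(1)$.

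## 7. Conclusion

Over a whole generation, a valid round with $K$ independent draft paths is worth at most $H_K$ rounds of block verification, and this constant is best possible. Arbitrary draft trees can be serialized at logarithmic cost. Two constants remain open: the exact ceiling for independent paths at a given short block length, and the exact ceiling against decoders with memory. Our attainment result needs accurate drafters and long blocks, and we have not tested HBV on language models.

## Impact Statement

This work is theoretical. Its bounds may help practitioners avoid spending computation on draft widths that cannot reduce latency.

## A. Proof of the Record Decomposition and the Price Bound

**Proof of Lemma 3.2.** For $q(c|a)>0$, telescoping gives

$$\sum_{a\preceq b\preceq c}s(b)\,q(c|b)=q(c|a)\,\bar R(c). \tag{8}$$

If $\bar R(c)>0$, multiplying by $R(c)/\bar R(c)$ gives $\sum_bs(b)f_b(c)=f(c)$. At all other nodes, both sides of this identity are zero. Summing (8) over $|c|=|a|+L$ gives $\sum_bs(b)=\|f\|$.

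Now let $f$ be valid and $s(b)>0$. We have $f_b(c)=f(c)/\big(q(b|a)\bar R(c)\big)$, and $\bar R$ is nondecreasing along paths. So for $b\preceq d\preceq c$,

$$f_b(c)\le f_b(d)\,p(c|d)\le q(d|b)\,p(c|d).$$

Also, $f_b$ vanishes beyond depth $|a|+L\le|b|+L$. Minimizing over $d$ and using (2) gives $f_b\le F_b$. ∎

Write $f|_c$ for the restriction of a flow to $c$ and its descendants. It is a flow from $c$, and it is valid if $f$ is.

**Proof of Theorem 3.4.** Call $a$ *good* if $g(c)\ge0$ for all $c\succeq a$. If $a$ is good and $f$ is a valid flow from $a$, then Lemma 3.2 gives

$$\langle f,g\rangle=\sum_bs(b)\langle f_b,g\rangle\le\sum_bs(b)\langle F_b,g\rangle\le\|f\|. \tag{9}$$

The last step holds because $\langle F_b,g\rangle$ is one on $\mathcal N$ and zero elsewhere. So it suffices to show that every node is good.

Nodes outside $\mathcal N$ are good, since $g$ vanishes on them and their descendants. We proceed by backward induction on the finite set $\mathcal N$. Let $a\in\mathcal N$ have only good children. For $c\succeq ax$ we have $F_a(c)\le q(ax|a)\,q(c|ax)$, and therefore $\|F_a|_{ax}\|\le q(ax|a)$. Applying (9) at each child gives

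$$1=\langle F_a,g\rangle=g(a)+\sum_x\langle F_a|_{ax},g\rangle\le g(a)+\sum_xq(ax|a)=g(a)+1.$$

Thus $g(a)\ge0$, and $a$ is good. ∎

## B. Proof of the Harmonic Ceiling

**Proof of Lemma 4.1.** (a) For $y>0$, let $T_y$ be the antichain of minimal nodes with $R>y$. Put

$$u_y=\sum_{c\in T_y}q(c|a)=\mathbb P\big(\bar R(X)>y\big).$$

Then $y\,u_y\le\sum_{c\in T_y}f(c)$. If $u_y>0$, this is at most $\varphi(u_y)$, so $h(u)=\varphi(u)/u$ is at least $y$ throughout $(0,u_y]$. Therefore

$$\|f\|=\int_0^\infty u_y\,dy\le\int_0^\infty\big|\{u\in(0,1]:h(u)\ge y\}\big|\,dy=\int_0^1h(u)\,du.$$

Finally, $\varphi_K(u)/u=\sum_{j=0}^{K-1}(1-u)^j$ is nonincreasing and has integral $H_K$.

(b) We have $s(a)=1$. For $b\ne a$, put $\theta_b=\bar R(b^-)/\bar R(b)$. If $\theta_b<1$, then $R(b)=\bar R(b)$. Hence $s(b)=f(b)(1-\theta_b)$ in all cases. With $B$ the accepted node,

$$\|f\|=1+\mathbb E\sum_{a\prec b\preceq B}(1-\theta_b).$$

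The sum involves at most $L$ ratios, whose product is $1/\bar R(B)\ge1/K$. Pad them with ones to obtain exactly $L$ ratios. By the arithmetic–geometric mean inequality, these sum to at least $LK^{-1/L}$. ∎

**Proof of Theorem 4.2.** (a) We check (4) for an independently sampled tree with $K$ leaves. Fix an antichain $T$, and let $u(b)=\sum_{c\in T,\,c\succeq b}q(c|b)$. We claim that a tree rooted at $b$ misses $T$ with probability at least $(1-u(b))^K$.

This is clear if $b\in T$ or if the tree is a single node. Otherwise, let the subtrees at the children of the root have $k_1,k_2,\dots$ leaves, with sum $K$. By induction, independence and Jensen's inequality, the probability of missing $T$ is at least

$$\prod_j\sum_xq(bx|b)\,(1-u(bx))^{k_j}\ge\prod_j(1-u(b))^{k_j}=(1-u(b))^K.$$

The events $\{B\succeq c\}$ for $c\in T$ are disjoint, and each implies that the tree meets $T$. This proves (4). Now (6), Theorem 3.4 and Lemma 4.1(a) give

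$$C_{\rm BV}=\mathbb E\sum_t\langle f^{(t)},g\rangle\le\mathbb E\sum_t\|f^{(t)}\|\le\mathbb E\sum_tH_{K_t}.$$

(b) A union bound gives $f\le Kq(\cdot|a)$ in each round, so the same argument applies with Lemma 4.1(b).

Equality is trivial for $K=1$, so let $K\ge2$. Generate $L+1$ bits. The target always emits 0, and the drafter independently emits 0 with probability $\alpha=K^{-1/L}$. Set one uniformly chosen path to $0^L$, and draw the others from $q$ conditioned on differing from $0^L$. Since $q(0^L)=1/K$, each path has law $q$.

Accepting $0^L$ finishes in one call. Under BV, each of the first $L$ positions causes an additional call with probability $1-\alpha$. So $C_{\rm BV}=1+L(1-\alpha)=G_{K,L}$. ∎

## C. Proof of Serialization

Add a marked copy $\bar x$ of each token, with draft probability zero. At nodes with $f(c)>0$, define an auxiliary target by

$$\tilde p(cx|c)=\frac{f(cx)}{f(c)},\qquad \tilde p(c\bar x|c)=\frac{\mathbb P(\text{output}=cx)}{f(c)}.$$

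These probabilities sum to one, because $f(c)-\sum_xf(cx)=\mathbb P(B=c)$. Define $\tilde p$ arbitrarily elsewhere. Sampling from $\tilde p(\cdot|a)$ up to the first marked token, and erasing the mark, reproduces the output law of the original round.

Generate this sample by repeated BV with target $\tilde p$ and drafter $q$. Marked tokens are never drafted, so one can occur only as the last token of a round. Erasing the mark therefore preserves prefix-matching.

To count the calls, let $\tilde V$, $\tilde g$ and $\tilde F_b$ refer to this auxiliary problem, whose unfinished contexts are the nodes with $f>0$. On these nodes $\tilde p(c|a)/q(c|a)=R(c)$. If $s(b)>0$, then $R(b)=\bar R(b)>0$, and (2) gives

$$\tilde F_b(c)=q(c|b)\,\frac{R(c)}{\max_{b\preceq d\preceq c}R(d)}=f_b(c).$$

Both sides vanish on all other nodes, so $\langle f_b,\tilde g\rangle=1$. Telescoping the definition of $\tilde g$ and applying Lemma 3.2, we obtain

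$$\tilde V(a)=\langle f,\tilde g\rangle=\sum_bs(b)=\|f\|.$$

Part (a) follows from Lemma 4.1(a), since the proof of (4) did not use target-matching. In part (b), $f(c)\le\mathbb P(c\text{ is in the tree})\le Kq(c|a)$, so Lemma 4.1(b) applies.

Finally, BV reads $\tilde p(\cdot|c)$ only at nodes $c$ on its draft. For a valid round, (1) expresses this distribution through $f(c)$, the values $f(cx)$ and $p(\cdot|c)$. Every prefix of $c$ has been evaluated in the current call or an earlier one. This proves the claim about on-path information. ∎

## D. Proof of the Bound for General Decoders

For $c\in\mathcal N$ with $p(c)>0$, let $\beta(c)$ be the probability that BV starts a round at $c$, divided by $p(c)$. Set $\beta=0$ elsewhere. For a final output $y$ with the target law,

$$C_{\rm BV}=\mathbb E\sum_{c\prec y}\beta(c). \tag{10}$$

The evaluated nodes of a general decoder always form a prefix-closed set. So the prefixes of $y$ first evaluated in a given call all lie on the draft path containing the deepest of them. Let $S_k$ be the sum of $\beta$ over path $k$ of that call, including its start. By (10), it suffices to show that $\mathbb E\max_kS_k\le1+H_K$, given the earlier calls and the starting nodes.

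**One path.** Write its nodes as $X_0,\dots,X_L$, and let $S=\sum_i\beta(X_i)$. By (3), $\beta(c)$ is the probability that a Markov chain on the prefixes of $c$ visits $c$. This chain starts at $\emptyset$ and jumps from $b$ to $d$ with probability $D_b(d^-)-D_b(d)$.

Run the chain along the prefixes of $X_L$ that lie in $\mathcal N$ and have positive target probability. Let $\pi_j$ be the probability that its first visit among $X_0,\dots,X_L$ is at $X_j$. Then $\pi_j$ depends only on $X_j$, and $\sum_j\pi_j\le1$.

After a visit to $X_j$, the length limit cannot force a jump at or before $X_L$. Each later visit $b$ on this path therefore occurs at a new maximum of the likelihood ratio measured from $X_j$. By induction, $M_b(c)=M_{X_j}(c)/M_{X_j}(b)$ for later nodes $c$ on the path. So, given the earlier visits, the probability of visiting $X_i$ for $i>j$ is at most

$$1-\frac{M_{X_j}(X_{i-1})}{M_{X_j}(X_i)}\le\ln\frac{M_{X_j}(X_i)}{M_{X_j}(X_{i-1})}.$$

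Summing gives $S\le\sum_j\pi_j(1+\Lambda_j)$, where $\Lambda_j=\ln M_{X_j}(X_L)$.

Under $q$, the likelihood ratio from $X_j$ is a nonnegative supermartingale starting at one. Ville's maximal inequality gives $\mathbb P(\Lambda_j>t\mid X_j)\le e^{-t}$. Thus, for $t\ge0$,

$$\mathbb E(S-1-t)_+\le\mathbb E\sum_j\pi_j(\Lambda_j-t)_+\le e^{-t}. \tag{11}$$

**$K$ paths.** Let $E_1,\dots,E_K$ be independent exponential variables of mean one. Inequality (11) says that $\mathbb E\max(t,S_k-1)\le\mathbb E\max(t,E_k)$ for all $t\ge0$. The paths are independent, so we can replace the variables one at a time:

$$\mathbb E\max(0,S_1-1,\dots,S_K-1)\le\mathbb E\max_kE_k=H_K.\qquad∎$$

## E. Proof of Attainment and of the Greedy Bound

**Proof of Theorem 6.1.** *Validity.* The node $O_k^-$ lies on path $k$, so step 2 uses only on-path distributions. By (3), the pair $(O_k,U_k)$ has density

$$p(c|a)\,\mathbf 1\{D_a(c)<u<D_a(c^-)\}.$$

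Along every target path, $D_a$ decreases from one to zero. Summing over $c$ therefore shows that $U_k$ is uniform on $(0,1)$. Hence HBV outputs $c$ with probability

$$p(c|a)\int_{D_a(c)}^{D_a(c^-)}K(1-u)^{K-1}du=p(c|a)\big[\varphi_K(D_a(c^-))-\varphi_K(D_a(c))\big].$$

Summing over the strict descendants of a node gives the flow $f(c)=p(c|a)\,\varphi_K(D_a(c))$, and (1) holds.

Since $f\ge F_a$ and $g\ge0$, each round has price at least one. By (6), $C_{\rm HBV}\le C_{\rm BV}$. The lower bound on $C_{\rm HBV}$ is the inequality of Theorem 4.2(a).

For the upper bound, we show that a round at $a$ with $|a|+L<N$ has price at least $\kappa$. At most $L$ rounds start later than this, so (6) then gives $C_{\rm BV}\ge\kappa(C_{\rm HBV}-L)$.

Write $Z(c)=p(c|a)/q(c|a)$, $M=M_a$ and $w=Z/M$. The function $\eta(z)=z\,\varphi_K(1/z)$ is nondecreasing on $[1,\infty)$, with $\eta(1)=1$ and limit $K$. Up to depth $|a|+L$ we have $R=w\,\eta(M)$, and $w=1$ wherever $Z$ sets a record. So $\bar R=\eta(M)$ and $R/\bar R=w$.

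*The serial cost is nearly $H_K$.* Under (7), $Z$ is a martingale along a draft path $X$. Stop it when it first exceeds $z\ge1$, where its value is at most $e^\delta z$. This gives

$$1\le e^\delta z\,\mathbb P(M(X)>z)+\mathbb E[Z(X);\,M(X)\le z]\le e^\delta z\,\mathbb P(M(X)>z)+\sqrt z\,A.$$

Thus $\mathbb P(M(X)>z)\ge e^{-\delta}/z-A$. Integration by parts gives $\int_1^\infty\eta'(z)z^{-1}dz=H_K-1$. Therefore

$$\|f\|=1+\int_1^\infty\eta'(z)\,\mathbb P(M(X)>z)\,dz\ge1+e^{-\delta}(H_K-1)-KA. \tag{12}$$

*The price is nearly the serial cost.* If $s(b)>0$, then $b\in\mathcal N$ and $w(b)=1$. By (2), $f_b(c)=q(c|b)\,w(c)=F_b(c)$ up to depth $|a|+L$. Hence

$$1=\langle F_b,g\rangle\le\langle f_b,g\rangle+\sum_{c\succeq b,\ |c|=|a|+L}\langle F_b|_c,g\rangle. \tag{13}$$

Consider an antichain of extensions of $c$ with mass $u$ under $q(\cdot|c)$. Its $F_b$-mass is at most $q(c|b)\,u$. It is also at most $F_b(c)=q(c|b)\,w(c)$. So it is at most $q(c|b)\sqrt{u\,w(c)}$. Theorem 3.4 and Lemma 4.1(a) now give

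$$\langle F_b|_c,g\rangle\le2\,q(c|b)\sqrt{w(c)}.$$

Multiply (13) by $s(b)$, sum over $b$, and use (8). Since $\bar R\le K$ and $w\le Z$,

$$\|f\|-\langle f,g\rangle\le2\sum_{|c|=|a|+L}q(c|a)\,\bar R(c)\sqrt{w(c)}\le2KA.$$

Together with (12), this gives $\langle f,g\rangle\ge\kappa$. ∎

**Proof of Theorem 6.2.** *Individual prices are small.* We have $g\le1$, since $g\ge0$, $F_c(c)=1$ and $\langle F_c,g\rangle\le1$. We claim that $g(c)\le\delta+A$ when $|c|<N-1$, and we may assume $A\le1$.

For $d\succeq cx$ with $|d|\le|c|+L$, (2) and (7) give

$$F_c(d)=\min\{p(d|c),\ q(cx|c)F_{cx}(d)\}\ge e^{-\delta}p(cx|c)\,F_{cx}(d).$$

This covers every layer of $F_{cx}$ except the last. That layer has price at most $A$, because $F_{cx}\le\min(p,q)\le\sqrt{pq}$, with probabilities conditioned on $cx$. Therefore

$$1=\langle F_c,g\rangle\ge g(c)+e^{-\delta}(1-A),$$

which proves the claim.

*Shallow nodes.* Consider a greedy round at $a$ with flow $f$. Each layer carries flow at most one. So the nodes with $|c|<|a|+m$ contribute price at most

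$$m(\delta+A)+\sum_{|c|=N-1}f(c).$$

The last sum is the probability that this round finishes the generation. Its expected total over all rounds is one.

*Deep nodes.* Let $q^\Gamma(c)$ be the probability that the selected path passes through $c$, so that $f\le q^\Gamma$. Lay out the paths in $[0,1]$ in increasing rank, as intervals whose lengths are their draft probabilities. The ranking is lexicographic, so the paths through $c$ fill an interval $I_c$ of length $q(c|a)$. The selected path corresponds to the largest of $K$ uniform points, and hence

$$q^\Gamma(c)=\int_{I_c}Ku^{K-1}\,du.$$

The integrand is $K^2$-Lipschitz, and $I_d\subseteq I_c$ for $d\succeq c$. So

$$\frac{q^\Gamma(d)}{q(d|a)}\le\frac{q^\Gamma(c)}{q(c|a)}+K^2q(c|a),\qquad\text{and therefore}\qquad\|f|_c\|\le q^\Gamma(c)+K^2q(c|a)^2.$$

Sum over $|c|=|a|+m$ and apply Theorem 3.4. The nodes at this depth and beyond contribute price at most $1+K^2\rho^m$. Adding both contributions over all rounds in (6) proves the theorem. ∎

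## F. Two Examples

Both examples use the vocabulary $\{0,1\}$.

**BV does not maximize the number of tokens after two calls.** Let $L=8$, and let both models emit 0 except at two positions.

- At position 9, the target emits a fair bit and the drafter emits 0.
- At position 10, the target emits 0. The drafter emits a fair bit if token 9 is 0, and emits 1 otherwise.

BV emits 9 tokens in its first call. Its second call emits 9 tokens with probability $1/4$, and one token otherwise. The expected total is $12$.

Now consider the valid verifier that ignores the last draft token and runs BV on the other seven. Its first call emits 8 tokens. By (2), its second call accepts each of the seven nonempty all-zero prefixes with probability $1/2$. The expected total is $8+1+7/2=12.5$.

**Memory can beat BV.** Let $K=L=1$ and generate four tokens.

- At position 1, the target emits 0 and the drafter emits a fair bit.
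- At position 2, the target emits a fair bit and the drafter emits 0.
- At positions 3 and 4, the target emits 0 and the drafter emits 1.

BV starts rounds at depths $0,1,2,3$ with probabilities $1,\frac12,\frac34,1$. So $C_{\rm BV}=13/4$.

A decoder with memory can proceed as follows. If the first draft token is 0, it accepts that token and appends 1, then uses one call for each remaining token. Otherwise it outputs 0, accepts the next draft token 0 and appends the third token, then uses one more call.

The second output token is a fair bit, so this decoder is lossless. It always uses three calls.
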